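# Multi-tier Private Release with Owner-Chosen Tiers: When the Curator Collapses to the Local Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-tier differential privacy (DP) answers one query for many analysts and charges a coalition only the largest budget among its members. Existing curator mechanisms assume that all data owners give an analyst the same budget. We let each of $n$ owners choose, for each of $m$ analysts, between a high budget $\epsilon\le 1$ and a negligible one. We show that this freedom can erase the advantage of a trusted curator.

Suppose that the law of an analyst's result does not depend on who else is served, and that each owner trusts her independently with probability $q$. Suppose also that the data distributions have density at most $(1-\eta)/q$ relative to a known reference, for fixed $q,\eta>0$. Then every collusion-resistant mechanism that can serve any $m\gg(\epsilon n)^2$ analysts is simulated, to small constant total variation error, by a non-interactive *local* protocol with $O(\epsilon^2n^2)$ users. For testing against a known distribution, $\tilde O(n)$ users suffice.

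Under approximate DP both thresholds are sharp: the number of analysts up to logarithmic factors, and the density threshold $1/q$ exactly. We also obtain nearly tight sample complexities for count and selection queries. Finally, for orthogonal trust patterns and order-2 Rényi DP, we show that splitting the budget is optimal for every statistical task, up to constant factors in budget and sample size.

## 1 Introduction

Differential privacy [2] is deployed in two main forms. In the curator model, a trusted party holds the records and perturbs its answers. In the local model, each owner perturbs her own record. Trusting a curator buys accuracy, and for some tasks it saves an exponential factor in the number of records [3].

A curator usually serves several analysts, who may pool their results. Wang et al. [1] formalize this as *multi-tier release*. A coalition should incur only the largest budget among its members, and each analyst should be nearly as accurate as if she were served alone. They achieve both goals for count queries.

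In that formulation, an analyst has one budget for the whole dataset. In the applications that motivate it, the choice often belongs to the owners:

- *Data warehouses.* Customers opt in to different uses of their records.
- *Mobile services.* Different users grant permissions to different apps.
- *Data markets.* Each seller decides which buyers she deals with.

Each analyst $i$ therefore has a *trust set* $V_i$ of owners who give her a high budget $\epsilon$. The remaining owners give her a low budget $\epsilon_0$, possibly zero. Three simple approaches respect these choices.

- *Common release* computes one $\epsilon_0$-DP result and gives it to everybody. It is useless when $\epsilon_0\ll1/n$.
- *Split release* runs a mechanism independently on each trust set. Its budget must shrink to about $\epsilon/\sqrt m$.
- *Local release* randomizes each record once and shows analyst $i$ the reports from $V_i$. It serves any number of analysts but makes no use of the curator.

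All analysts want the same fact about the same population, and the curator may correlate their results arbitrarily. One would therefore hope to do much better. The usual lower-bound arguments do not rule this out. Reconstruction attacks [4] need accurate statistics of prescribed subsets, whereas our analysts need only a population answer. Local lower bounds [5] use the fact that reports are generated one record at a time, which is false for a curator.

In this work we show that, for a broad class of tasks, the three simple approaches are essentially the only ones. Call a family of distributions *flat* if its densities relative to a known reference are bounded by a constant below $1/q$, where $q$ is the rate at which owners trust an analyst. When $q<1/2$, every binary learning problem with a known feature distribution is flat.

The contributions are as follows. Throughout, $\epsilon\le1$ and $q$ is a constant.

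- *Local simulation (Theorem 4.3).* Suppose that an analyst's result has a law determined by the data and her own trust set, and that $\epsilon_0,\delta\ll1/n$. On a flat family, a mechanism that can serve any $m\gg(\epsilon n)^2$ analysts can be replaced by non-interactive randomized response on $O(\epsilon^2n^2)$ users. The assumption on the law is automatic for a curator who can serve all trust sets at once.
- *Nearly tight use cases (Theorems 4.5 and 4.6).* In the same model, flat testing problems need only $\tilde O(n)$ local users. For count and selection queries under approximate DP, the best of the three simple approaches is optimal up to logarithmic factors.
- *A sharp threshold (Theorem 5.1).* Under approximate DP, the simulation fails as soon as densities may exceed $1/q$. One learning problem has sample complexity growing as $\sqrt m$ at $q=0.49$, over an exponentially long range of $m$, but only as $\log m$ at $q=0.51$.
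- *Arbitrary tasks (Theorem 5.2).* For $m<n$ orthogonal trust patterns, $\epsilon_0=0$, and order-2 Rényi DP, split release is optimal up to constants in budget and sample size. This needs neither flatness nor the assumption on the law.

Section 2 gives preliminaries and Section 3 defines the problem. Section 4 presents the simulation and its use cases. Section 5 treats tasks that are not flat. Section 6 reviews related work, and Section 7 concludes. Proofs are in the appendix.

## 2 Preliminaries

**Notations.** Records lie in a finite set $\mathcal X$, and results lie in a standard Borel space $\mathcal Y$. For $x\in\mathcal X^n$, the dataset $x^{u\to z}$ is $x$ with record $u$ replaced by $z$. For a signed measure $\nu$, we write $\nu f=\int f\,d\nu$. Total variation distance is denoted by $\mathrm{TV}$.

Given a reference distribution $P_0$ with full support on $\mathcal X$, put
$$\|\Delta\|^2=\sum_z\Delta(z)^2/P_0(z).$$
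By Cauchy–Schwarz, $|\Delta\phi|\le\|\Delta\|_1\le\|\Delta\|$ whenever $|\phi|\le1$.

### 2.1 Differential Privacy

**Definition 2.1.** A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-DP for owner $u$* if, for all $x$, $z$ and events $E$,
$$\Pr[\mathcal M(x^{u\to z})\in E]\le e^\epsilon\Pr[\mathcal M(x)\in E]+\delta.$$

This implies that the two output laws are within $\epsilon+\delta$ in total variation.

**Definition 2.2.** A *local protocol* with $N$ users draws public coins, which select an $(\epsilon,0)$-DP randomizer of a single record for each user. A server post-processes the $N$ reports.

Thus all our local protocols are non-interactive. *Randomized response* [6] on $\phi:\mathcal X\to\{\pm1\}$ maps $z$ to a sign with mean $\kappa\phi(z)$, where $\kappa=\tanh(\epsilon/2)$. It is $(\epsilon,0)$-DP, and $\kappa^2\ge\epsilon^2/5$ for $\epsilon\le1$.

By advanced composition [7], for $\epsilon\le 1$ and $0<\delta\le1/2$, any $m$ independent mechanisms with pure budget $\epsilon/\sqrt{8m\ln(1/\delta)}$ are jointly $(\epsilon,\delta)$-DP.

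### 2.2 Two Standard Tools

Let $Y,Y_1,\dots,Y_m$ be i.i.d. bounded random linear functions on a compact subset of Euclidean space. Let $\xi_i$ be independent uniform signs. The symmetrization and contraction inequalities [8] give
$$\mathbb E\sup_\phi\frac1m\sum_i|Y_i(\phi)|\le\sup_\phi\mathbb E|Y(\phi)|+\frac2m\,\mathbb E\sup_\phi\sum_i\xi_iY_i(\phi).\tag{1}$$

We also use the minimax theorem: a zero-sum game with compact metric strategy spaces and a continuous payoff has a value and optimal mixed strategies [9]. Finitely supported mixed strategies approach that value.

## 3 Problem Formulation

The setting has the following components:

- $n$ owners with records $x_1,\dots,x_n$;
- budgets $0\le\epsilon_0\le\epsilon\le1$ with $\epsilon>0$, and a parameter $\delta\ge0$;
- $m$ analysts with public trust sets $V_1,\dots,V_m\subseteq[n]$;
- a mechanism $\mathcal M$, which may depend on the trust sets and outputs $(r_1,\dots,r_m)$.

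Set $\epsilon_{iu}=\epsilon$ if $u\in V_i$, and $\epsilon_{iu}=\epsilon_0$ otherwise.

**Privacy objectives.** We apply the collusion resistance of [1] to each owner separately.

**Definition 3.1 (Collusion resistance).** $\mathcal M$ is *collusion-resistant* if, for every nonempty $S\subseteq[m]$ and every $u$, the output $(r_i)_{i\in S}$ is $(\max_{i\in S}\epsilon_{iu},\delta)$-DP for owner $u$.

The noise-adding framework of [1] and the lossless releases of [10] correlate the results while keeping each one distributed as a given base mechanism. We impose the same requirement.

**Definition 3.2 (Releasability).** A *base mechanism* is a family $B=(B_V)_{V\subseteq[n]}$ of randomized maps from $\mathcal X^n$ to $\mathcal Y$. It is *$m$-releasable* if every list $V_1,\dots,V_m$, with repetitions allowed, admits a collusion-resistant mechanism with $r_i\sim B_{V_i}(x)$ for all $i$ and $x$.

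**Utility objectives.** Fix a *trust rate* $q\in(0,1)$. Let $V$ contain each owner independently with probability $q$, and independently draw $x\sim P^n$. Write $\mathsf B(P)$ for the law of $(V,B_V(x))$.

**Definition 3.3 (Task).** A *task* is a family $\mathcal P$ of distributions together with a measurable set of valid answers for each $P\in\mathcal P$. The base mechanism *solves it with probability $p$* if, for every $P\in\mathcal P$, its answer under $\mathsf B(P)$ is valid with probability at least $p$.

Privacy is thus required for all datasets and lists. Accuracy is required only for i.i.d. data and a random trust set that is independent of the data.

**Remark 3.1.** The utility-match property of [1] asks for a guarantee that holds for every number of analysts. A curator with such a guarantee can serve the list of all $2^n$ trust sets. The marginals of that one mechanism form a base mechanism that is $m$-releasable for every $m$. For such curators, Definition 3.2 is no restriction.

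**Remark 3.2 (Local release).** A local protocol with $N$ users yields a base mechanism that is $m$-releasable for every $m$, with $\epsilon_0=\delta=0$ and $n=N\lceil q^{-1}\ln(N/\beta)\rceil$. Assign $\lceil q^{-1}\ln(N/\beta)\rceil$ owners to each user's role, and generate every owner's report once. Each analyst takes one report per role from her trust set. Some role is missing with probability at most $\beta$.

## 4 Local Simulation of Multi-tier Mechanisms

This section proves a converse to Remark 3.2. Fix a reference $P_0$ and $0<\eta\le1-q$, and define the *flat family*
$$\mathcal F=\{P:\ qP(z)\le(1-\eta)P_0(z)\text{ for all }z\}.$$
It is convex and compact, and $\|P\|^2\le1/q$ for every $P\in\mathcal F$.

### 4.1 A Framework via Planted Trust Sets

One dataset can look like a different population to every analyst. Draw $x\sim P_0^n$, and let owner $u$ trust analyst $i$ with probability $qP_i(x_u)/P_0(x_u)$. Flatness makes this a valid probability. The records in $V_i$ are then i.i.d. from $P_i$, and this holds for arbitrary $P_1,\dots,P_m\in\mathcal F$ on the same dataset.

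Collusion resistance bounds the likelihood ratio of the entire output as a function of any one record. This single bounded function must account for that record's influence on all $m$ results. The next lemma makes the restriction quantitative.

**Lemma 4.1 (Planted trust sets).** Let $B$ be $m$-releasable. Let $(P,P')$ be a finitely supported random pair in $\mathcal F$, and put $\Delta=P'-P$. Suppose that

- $\mathbb E(\Delta\phi)^2\le\lambda$ for every fixed $\phi:\mathcal X\to[-1,1]$;
- $\mathbb E\|\Delta\|^2\le\sigma^2$;
- $\mathbb E[\mathrm{TV}(P,P_0)+\mathrm{TV}(P',P_0)]\le\tau$.

Then
$$\mathbb E\,\mathrm{TV}(\mathsf B(P),\mathsf B(P'))\le\epsilon\sqrt{\frac{n\lambda}{\eta}}+2\epsilon n\sigma\sqrt{\frac{q}{\eta m}}+n(\epsilon_0+5\delta)\tau.\tag{2}$$

The three terms correspond to local, split and common release. A short local protocol makes the first one small.

**Lemma 4.2 (Query selection).** Let $P$ have a finitely supported prior on $\mathcal F$, and let $\lambda>0$. There is a fixed list of at most $1/(q\kappa^2\lambda^2)$ functions $\phi_j:\mathcal X\to\{\pm1\}$ with the following property. Apply randomized response on each $\phi_j$ to a fresh sample from $P$, and let $\hat P$ be the posterior mean of $P$. Then
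$$\mathbb E((P-\hat P)\phi)^2\le\lambda\qquad\text{for every fixed }\phi:\mathcal X\to[-1,1].$$

The minimax theorem removes the prior. It supplies a distribution $\Pi$ over query lists and decoders, which is used in Algorithm 1.

> **Algorithm 1: Local simulation of $B$**
>
> 1. Publicly draw $(\phi_1,\dots,\phi_N,\mathrm{Dec})\sim\Pi$.
> 2. User $j$ sends one bit $Z_j$, using randomized response on $\phi_j$.
> 3. The server computes $\hat P=\mathrm{Dec}(Z_1,\dots,Z_N)\in\mathcal F$.
> 4. The server draws a trust set $V$ and a synthetic dataset $\hat x\sim\hat P^n$, and returns $(V,B_V(\hat x))$.

**Theorem 4.3 (Collapse to the local model).** Let $B$ be $m$-releasable and let $\beta\in(0,1)$. There is a choice of $\Pi$ with
$$N\le\frac{5\,\epsilon^2n^2}{q\,\eta^2\beta^4}$$
such that the following holds for every $P\in\mathcal F$. On i.i.d. records from $P$, the output law of Algorithm 1 is within total variation distance
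$$\beta+\frac{2\epsilon n}{\sqrt{\eta m}}+2n(\epsilon_0+5\delta)\tag{3}$$
of $\mathsf B(P)$.

Neither bound depends on the record space, the output space or the task.

**Corollary 4.4.** Consider a task with $\mathcal P\subseteq\mathcal F$ for which local protocols need $N^*$ users to succeed with probability $2/3$. Every $m$-releasable base mechanism that solves it with probability $0.9$ has
$$n=\Omega_{q,\eta}\left(\min\left\{\frac{\sqrt{N^*}}{\epsilon},\ \frac{\sqrt m}{\epsilon},\ \frac1{\epsilon_0+\delta}\right\}\right).$$

So when $\epsilon_0$ and $\delta$ are negligible, a flat task that is hard in the local model must pay the $\sqrt m$ cost of composition, however the results are correlated.

### 4.2 Use Cases

#### 4.2.1 Learning under a known distribution

Let a record consist of a feature with known distribution and a binary label. Take $P_0$ to be that feature distribution with an independent uniform label. Every labeling rule, noisy or not, gives $P\le2P_0$. For $q<1/2$, Theorem 4.3 therefore applies with $\eta=1-2q$.

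Combining this with Remark 3.2, take $\epsilon_0=\delta=0$ and a fixed $q<1/2$. A curator who serves all trust sets can then learn, with polynomially many records, exactly those classes that non-interactive local protocols can learn. Each direction loses an arbitrarily small constant in success probability.

#### 4.2.2 Testing against a known distribution

For these tasks, the quadratic loss in Theorem 4.3 disappears.

**Theorem 4.5.** Let $Q\in\mathcal F$ and $\mathcal P_1\subseteq\mathcal F$. Suppose an $m$-releasable base mechanism decides, with probability $0.9$, whether $P=Q$ or $P\in\mathcal P_1$. Suppose also that $n\ge2$, $m\ge200(\epsilon n)^2/\eta$, and $\epsilon_0+5\delta\le1/(20n)$. Then a local protocol does the same with $O_\eta(n\log^3n)$ users.

#### 4.2.3 Count and selection queries

Let $\mathcal X=\{\pm1\}^d$, and allow every distribution on $\mathcal X$. For $d=1$, the *count* task is to estimate the mean within $\alpha$. For $d\ge2$, the *selection* task is to output a coordinate whose mean is within $\alpha$ of the largest.

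**Theorem 4.6.** Fix $q\in(0,1)$. Let $0<\alpha\le(1-q)/4$ and $0<\delta\le\epsilon/(2\sqrt m)$. The least $n$ for which an $m$-releasable base mechanism solves the task with probability $0.9$ is
$$\tilde\Theta_q\left(\frac1{\alpha^2}+\min\left\{\frac d{\alpha^2\epsilon^2},\ \frac{\sqrt m}{\alpha\epsilon},\ \frac1{\alpha\epsilon_0}\right\}\right).$$
The upper and lower bounds differ by a factor $O_q\big(\log(2d)\sqrt{\log(1/\delta)}\big)$.

With a single budget $\epsilon$, selection needs only $O(\log d)$ records for constant $\alpha$ and $\epsilon$. With owner-chosen tiers, $\epsilon_0=0$ and $m\ge d^2$, it needs $\Omega(d)$.

**Remark 4.1.** The threshold $m\approx(\epsilon n)^2$ in Theorem 4.3 is optimal up to logarithmic factors. Take constant $\alpha$, $\delta=n^{-2}$ and $d=n^3$. Split release solves selection for $\Omega((\epsilon n)^2/\log^3n)$ analysts. On the flat instances of Appendix D, however, local protocols need $\Omega(d/\log d)$ users, by (2) and Remark 3.2. See [11] for the tight local bound.

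## 5 Beyond Flat Tasks

### 5.1 A Gated Mechanism Above the Density Threshold

Planting works only for densities up to $1/q$. We show that the collapse itself ends there.

**Theorem 5.1 (Sharp threshold).** Fix a rational $\mu$ and rates $0<q'<\mu<q<1$. For every sufficiently large $k$, there are $2^k$ distributions $P_\theta\le P_0/\mu$ on records of $O(k)$ bits such that identifying $\theta$ has the following complexity. Let $\epsilon_0=0$, $0<\delta\le1/2$ and $m\ge1$.

(a) At trust rate $q$, an $m$-releasable base mechanism succeeds with probability $0.9$ using $n=O(k^8\epsilon^{-2}\log(km/\delta))$ owners.

(b) At trust rate $q'$, every such mechanism needs $n=\Omega(\min\{\sqrt m/\epsilon,\ 2^{k/3}/\epsilon^2,\ 1/\delta\})$.

(c) Every local protocol with success probability $2/3$ needs $2^{\Omega(k)}$ users.

For $\mu=1/2$, the task is to identify a Boolean function from uniformly distributed, noise-free labeled examples.

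Take $\epsilon=1$, $m=1/\delta=2^k$ and $\mu$ close to $q$. Parts (a) and (c) then show that no polynomial local simulation exists for the family $qP\le(1+\eta)P_0$, for any $\eta>0$.

For the construction, put $\gamma=(q-\mu)/4$ and $L=k^2$, and choose $s$ with $\mu s$ an integer. Let $\mathcal X=[L]\times[2^k]\times[s]$, and call the first coordinate the *bucket*. Each $P_\theta$ is uniform on a set $S_\theta$ that contains a $\mu$-fraction of each bucket. Let $A_{\theta j}(V)$ count the owners in $V$ whose record lies in both $S_\theta$ and bucket $j$.

> **Algorithm 2: Gated multi-tier release**
>
> 1. Draw independent Laplace variables $W_{u\theta j}$ of scale $4L/\epsilon$, shared by all analysts.
> 2. For trust set $V$, return the first $\theta$ that passes both tests below in every bucket $j$. Return $\perp$ if there is none.
>    - *Exact test:* $A_{\theta j}(V)\ge(\mu+2\gamma)n/L$.
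>    - *Noisy test:* $A_{\theta j}(V)+\sum_{u\in V}W_{u\theta j}\ge(\mu+3\gamma)n/L$.

The sets $S_\theta$ are chosen so that, on any dataset, fewer than $L$ candidates can pass the exact tests. Only those candidates consume budget. The noisy tests almost always imply the exact ones, so the exact tests cost only $\delta$.

### 5.2 Split Release for Arbitrary Tasks

With fewer analysts than owners, we obtain a tight statement for all tasks and all mechanisms. Call a mechanism *$\rho$-private* if the $\chi^2$-divergence between its outputs on neighboring datasets is at most $\rho$. This is Rényi DP of order 2 [12]. Pure $\epsilon$-DP implies it with $\rho=(e^\epsilon-1)^2$.

Given trust sets, let $C_{iu}=1$ if $u\in V_i$ and $C_{iu}=-1$ otherwise. Put $K=\|C\|_{\mathrm{op}}^2/(mn)$. Call the pattern *orthogonal* if the rows of $C$ are orthogonal and every $|V_i|=n/2$. Then $K=1/m$. Hadamard matrices give such patterns for all $m<n$ when $n$ is a power of two.

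Fix any family of distributions and any nonnegative loss. Let $\mathrm{Err}(n,\rho)$ be the minimax risk of a single $\rho$-private release on $n$ i.i.d. records. Let $\mathrm{Err}_C(n,\rho)$ be the minimax risk of the worst-off analyst, over jointly $\rho$-private mechanisms in which each coalition's output law depends only on the records in the union of its trust sets.

**Theorem 5.2 (Optimality of split release).** For every pattern, $\mathrm{Err}_C(n,\rho)\ge\mathrm{Err}(2n,2K\rho)$. For an orthogonal pattern and $\rho\le1$,
$$\mathrm{Err}\!\left(2n,\frac{2\rho}m\right)\le\mathrm{Err}_C(n,\rho)\le\mathrm{Err}\!\left(\frac n2,\frac\rho{2m}\right).$$

## 6 Related Works

**Multi-tier release.** Collusion-resistant release has been studied for randomized response [13], geometric noise [14], Laplace noise [15] and further additive mechanisms [10]. Wang et al. [1] give a characteristic-function framework and a multi-tier Subset mechanism. In these works the tiers are totally ordered. In that case, doubling the budget makes any mechanism multi-tier at a constant-factor cost in budget (see [10]). Theorem 4.6 shows that no such reduction exists when owners order the analysts differently.

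**Heterogeneous budgets and subsets of owners.** Owner-specific budgets have been studied for a single analyst [16, 17]. Dinur and Nissim [4] show that answering many subset sums requires noise of order $\sqrt n$, which anticipates the count case of Theorem 4.6. The closest model we know is that of Vithana et al. [18]. They study mean estimation with correlated additive noise, linear decoders and user dropouts, and their rates interpolate between the curator and local rates. Our results allow arbitrary joint distributions of the outputs and cover tasks beyond linear estimation.

**Equivalences between trust models.** Kasiviswanathan et al. [3] equate local learning with statistical queries. Amin, Joseph and Mao [19] equate pure pan-privacy under repeated intrusions with sequentially interactive local privacy. Their adversary sees the curator's internal state, whereas ours sees only released answers. Feldman and Ghazi [20] simulate $k$-wise statistical queries by unary ones on flat families, at a cost exponential in $k$. We take from them the notion of flatness and the idea of sampling from the reference distribution. Our mechanisms read all $n$ records together, yet the cost of simulation is quadratic.

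**Techniques.** Differentiating along a path of distributions, as in Lemma 4.1, is in the spirit of fingerprinting lower bounds [21]. Lemma 4.2 is an energy-increment argument in the style of [22]. Theorem 4.5 uses Levin's work-investment strategy [23]. Algorithm 2 combines thresholded histograms [24] with a random-coding bound on list size. The reduction in Theorem 5.2 resembles amplification by shuffling [25].

## 7 Conclusion

We studied multi-tier release in which the owners choose the tiers. On flat tasks with negligible low budgets, a base mechanism that can be released to many more than $(\epsilon n)^2$ analysts has at most a quadratic advantage over non-interactive randomized response. Under approximate DP, the number of analysts in this statement is nearly optimal and the density threshold is exact.

## A Proof of Lemma 4.1

**Step 1: Planting.** For $P\in\mathcal F$, draw $x\sim P_0^n$ and include each $u$ in $V$ independently with probability $qP(x_u)/P_0(x_u)$. Let $\tilde{\mathsf B}(P)$ be the law of $(V,B_V(x))$.

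In this experiment, $V$ contains each owner independently with probability $q$. Given $V$, the records are independent. They have law $P$ inside $V$ and law $R=(P_0-qP)/(1-q)$ outside $V$.

We have $R-P=(P_0-P)/(1-q)$. So this experiment can be coupled with the one defining $\mathsf B(P)$ such that $V$ and its records agree, and the expected number of differing records is $n\,\mathrm{TV}(P,P_0)$. Changing a record outside $V$ moves the law of $B_V$ by at most $\epsilon_0+\delta$, by Definition 3.1 for a single analyst. Hence
$$\mathrm{TV}(\mathsf B(P),\tilde{\mathsf B}(P))\le n(\epsilon_0+\delta)\,\mathrm{TV}(P,P_0).\tag{4}$$
It remains to bound $T=\mathbb E\,\mathrm{TV}(\tilde{\mathsf B}(P),\tilde{\mathsf B}(P'))$.

**Step 2: Differentiating.** For each value of $(P,P')$, choose $f$ with values in $\{\pm\frac12\}$ such that $\tilde{\mathsf B}(P')f-\tilde{\mathsf B}(P)f$ equals the total variation distance. Define
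$$g(V,x)=\mathbb E f(V,B_V(x)),\qquad D_u(V,x)=\sum_z\Delta(z)\,g(V,x^{u\to z}).$$
The function $D_u$ does not depend on $x_u$.

Run the planted experiment with $P_t=P+t\Delta\in\mathcal F$. The pairs $(x_u,\mathbf 1[u\in V])$ are i.i.d., with mass $qP_t(z)$ at $(z,1)$ and mass $P_0(z)-qP_t(z)$ at $(z,0)$. The product rule gives
$$\frac d{dt}\tilde{\mathsf B}(P_t)f=q\sum_u\mathbb E\big[D_u(V\cup\{u\},x)-D_u(V\setminus\{u\},x)\big].\tag{5}$$

Put $a_u=qP_t(x_u)/P_0(x_u)\le1-\eta$. Define $c_u=1$ if $u\in V$, and $c_u=-a_u/(1-a_u)$ otherwise. Then
$$\mathbb E\big[c_uD_u(V,x)\mid x,V\setminus\{u\}\big]=a_u\big[D_u(V\cup\{u\},x)-D_u(V\setminus\{u\},x)\big].$$
The bracket on the right is independent of $x_u$, and $\mathbb Ea_u=q$. So (5) equals $\mathbb E\sum_uc_uD_u(V,x)$. Taking $t$ uniform on $[0,1]$ and averaging over $(P,P')$ yields
$$T=\mathbb E\sum_uc_uD_u(V,x).\tag{6}$$

Given $(x,P,P',t)$, the variables $c_u$ are independent and satisfy
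$$\mathbb Ec_u=0,\qquad\mathbb E|c_u|=2a_u,\qquad\mathbb Ec_u^2=\frac{a_u}{1-a_u}\le\frac{a_u}\eta.\tag{7}$$

**Step 3: Planting $m$ analysts in one dataset.** The dataset $x\sim P_0^n$ is independent of $(P,P',t)$. Draw one $x$. Conditionally on it, draw $m$ independent copies $(P_i,P_i',t_i,V_i)$, with corresponding quantities $\Delta_i,f_i,g_i,c_{iu},D_{iu}$. Each copy satisfies (6), so
$$T=\mathbb E\,\frac1m\sum_i\sum_uc_{iu}D_{iu}(V_i,x).$$

Condition on all these variables, and let $\mathcal M$ be a mechanism for the list $V_1,\dots,V_m$ as in Definition 3.2. With the list held fixed, $\mathcal M$ is $(\epsilon,\delta)$-DP for every owner. Moreover,
$$g_i(V_i,x')=\mathbb E_{r\sim\mathcal M(x')}f_i(V_i,r_i)\qquad\text{for every dataset }x'.$$

Let $p$ and $p'$ be densities of $\mathcal M(x)$ and $\mathcal M(x^{u\to z})$ with respect to a common measure. Clipping $p'$ to $[e^{-\epsilon}p,e^\epsilon p]$ changes it by at most $2\delta$ in $L^1$. Thus
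$$\mathcal M(x^{u\to z})-\mathcal M(x)=\ell_u(\cdot,z)\,\mathcal M(x)+\nu_{u,z},$$
where $|\ell_u|\le e^\epsilon-1\le2\epsilon$ and $\|\nu_{u,z}\|_1\le2\delta$. The function $\ell_u$ is the same for all analysts.

Since $\Delta_i$ has total mass zero and $|f_i|=\frac12$,
$$\Big|D_{iu}(V_i,x)-\mathbb E_{r\sim\mathcal M(x)}\big[f_i(V_i,r_i)\,\Delta_i\ell_u(r,\cdot)\big]\Big|\le\delta\|\Delta_i\|_1.$$
By (7), these errors contribute at most $2qn\delta\,\mathbb E\|\Delta\|_1\le4n\delta\tau$ to $T$.

For $\phi=(\phi_1,\dots,\phi_n)$ with each $\phi_u:\mathcal X\to[-1,1]$, put
$$Y_i(\phi)=\sum_uc_{iu}\,\Delta_i\phi_u.$$
For each $r$, the functions $\ell_u(r,\cdot)/(2\epsilon)$ form such a tuple. Therefore
$$T\le\epsilon\,\mathbb E\sup_\phi\frac1m\sum_i|Y_i(\phi)|+4n\delta\tau.\tag{8}$$

**Step 4: Bounding the supremum.** Given $x$, the $Y_i$ are i.i.d., so we may apply (1) conditionally on $x$. For the first term of (1), use (7) and the independence of $\Delta$ and $x$. For every fixed $x$ and $\phi$,
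$$\mathbb E[Y_1(\phi)^2\mid x]\le\frac1\eta\sum_u\mathbb E(\Delta\phi_u)^2\le\frac{n\lambda}\eta.$$
For the second term, average over $x$ as well:
$$\mathbb E\sup_\phi\sum_i\xi_iY_i(\phi)=\sum_u\mathbb E\Big\|\sum_i\xi_ic_{iu}\Delta_i\Big\|_1\le\sum_u\sqrt{m\,\mathbb E\big[c_u^2\|\Delta\|^2\big]}\le n\sigma\sqrt{\frac{qm}\eta}.$$
The last step uses (7) and $\mathbb E[a_u\mid P,P',t]=q$.

Substituting into (8), and adding (4) for both $P$ and $P'$, proves (2). ∎

## B Proofs of Lemma 4.2, Theorem 4.3 and Corollary 4.4

**Lemma 4.2.** Suppose $\phi_1,\dots,\phi_j$ have been chosen, and let $\hat P_j=\mathbb E[P\mid Z_1,\dots,Z_j]$. If the conclusion fails, some $\phi$ has $\mathbb E((P-\hat P_j)\phi)^2>\lambda$. By convexity we may take it to be $\{\pm1\}$-valued. Set $\phi_{j+1}=\phi$. This choice depends on the prior and the earlier queries, but not on the realized bits.

Since $\mathbb E[Z_{j+1}\mid P,Z_1,\dots,Z_j]=\kappa P\phi$, we have
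$$\mathbb E\big[Z_{j+1}(\hat P_{j+1}-\hat P_j)\phi\big]=\mathbb E\big[Z_{j+1}(P-\hat P_j)\phi\big]=\kappa\,\mathbb E((P-\hat P_j)\phi)^2>\kappa\lambda.$$
Cauchy–Schwarz gives $\mathbb E\|\hat P_{j+1}-\hat P_j\|^2>\kappa^2\lambda^2$.

The martingale $(\hat P_j)$ has orthogonal increments and stays in $\mathcal F$, where $\|\cdot\|^2\le1/q$. So the process stops after at most $1/(q\kappa^2\lambda^2)$ queries. ∎

**Theorem 4.3.** Set $\lambda=\beta^2\eta/(\epsilon^2n)$ and $N=\lfloor1/(q\kappa^2\lambda^2)\rfloor$. Since $\kappa^2\ge\epsilon^2/5$, this $N$ obeys the stated bound.

Fix a finitely supported prior on $\mathcal F$. Take the queries and posterior mean from Lemma 4.2, padding the list with ignored queries. The pair $(P,\hat P)$ is finitely supported in $\mathcal F$, and
$$\mathbb E\|P-\hat P\|^2\le\mathbb E\|P\|^2\le1/q.$$
Lemma 4.1 with $\sigma^2=1/q$ and $\tau=2$ bounds $\mathbb E\,\mathrm{TV}(\mathsf B(P),\mathsf B(\hat P))$ by (3).

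Now consider a game in which one player chooses $P\in\mathcal F$. The other chooses $N$ queries and a decoder $\{\pm1\}^N\to\mathcal F$, and pays $\mathbb E\,\mathrm{TV}(\mathsf B(P),\mathsf B(\hat P))$. Both strategy spaces are compact. The payoff is continuous because $\mathrm{TV}(\mathsf B(P),\mathsf B(P'))\le n\,\mathrm{TV}(P,P')$.

By the minimax theorem, some mixed strategy $\Pi$ has payoff at most (3) against every $P$. The output law of Algorithm 1 is $\mathbb E\,\mathsf B(\hat P)$, so convexity of total variation finishes the proof. ∎

**Corollary 4.4.** Take $\beta=0.07$. If the last two terms of (3) are each at most $0.07$, Algorithm 1 succeeds with probability at least $0.69$. Then $N^*=O_{q,\eta}(\epsilon^2n^2)$. Otherwise one of those two terms exceeds $0.07$. Each of the three cases gives one term of the minimum. ∎

## C Proof of Theorem 4.5

Assume $\mathcal P_1$ is nonempty. Every $P$ in its closure satisfies $\mathrm{TV}(\mathsf B(P),\mathsf B(Q))\ge0.8$.

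Take any finitely supported prior on that closure. Apply Lemma 4.1 to $(Q,P)$ with $\sigma^2=2/q$ and $\tau=2$. The last two terms of (2) total at most $0.3$. So some $\phi:\mathcal X\to\{\pm1\}$ has
$$\mathbb E_P((P-Q)\phi)^2\ge\lambda_0:=\frac{\eta}{4\epsilon^2n}.$$
By the minimax theorem, there is a distribution over such $\phi$ with $\mathbb E_\phi((P-Q)\phi)^2\ge\lambda_0$ for every $P\in\mathcal P_1$. In particular, $\lambda_0\le4$.

Let $J=\lceil\log_2(2/\sqrt{\lambda_0})\rceil$. Values $|(P-Q)\phi|\le2^{-J}$ contribute at most $\lambda_0/4$ to the expectation. Split the remaining values into the intervals $(2^{-j},2^{1-j}]$ for $0\le j\le J$. Then for each $P\in\mathcal P_1$, some level $j$ has
$$\Pr_\phi\big[|(P-Q)\phi|>2^{-j}\big]\ge\frac{\lambda_04^j}{8(J+1)}.$$

At each level $j$, publicly draw $\lceil24(J+1)/(\lambda_04^j)\rceil$ queries. Estimate each $P\phi$ by randomized response on $O_\eta(4^j\epsilon^{-2}\log n)$ fresh users. By Hoeffding's inequality and a union bound, with probability $0.95$ every level-$j$ estimate has error at most $2^{-j-1}$, for all $j$.

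Reject $Q$ if some level-$j$ estimate differs from $Q\phi$ by more than $2^{-j-1}$. Under $Q$, the error probability is at most $0.05$. Under $P\in\mathcal P_1$, it is at most $0.05+e^{-3}<0.1$. The total number of users is
$$O_\eta\big((J+1)^2\log n/(\epsilon^2\lambda_0)\big)=O_\eta(n\log^3n).\qquad∎$$

## D Proof of Theorem 4.6

**Lower bound.** Let $P_0$ be uniform and put $\eta=(1-q)/2$. For $d\ge2$, define $P_j(z)=P_0(z)(1+2\alpha z_j)$, and take $(P_j,P_{j'})$ for a uniform pair of distinct coordinates. For $d=1$, take the pair $P_0(z)(1\pm2\alpha z)$. These distributions lie in $\mathcal F$, because $q(1+2\alpha)\le1-\eta$.

The two members of each pair have disjoint sets of valid answers. So the left side of (2) is at least $0.8$. The coordinate functions are orthonormal under $P_0$. By Bessel's inequality and direct calculation, we may therefore take
$$\lambda=16\alpha^2/d,\qquad\sigma=4\alpha,\qquad\tau=2\alpha.$$
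Lemma 4.1 gives
$$n=\Omega_q\left(\min\left\{\frac d{\alpha^2\epsilon^2},\ \frac{\sqrt m}{\alpha\epsilon},\ \frac1{\alpha(\epsilon_0+\delta)}\right\}\right).$$

Since $\delta\le\epsilon/\sqrt m$, removing $\delta$ changes the minimum by at most a factor of two. The bound $n=\Omega(1/\alpha^2)$ holds even without privacy, because each pair has Kullback–Leibler divergence $O(\alpha^2)$.

**Upper bound.** For local release, assign the owners evenly to the coordinates and apply randomized response once per owner. Each analyst estimates the means from the reports in her trust set. Chernoff bounds show that $n=O_q(d\log(2d)/(\alpha\epsilon)^2)$ suffices.

With a single pure budget $\epsilon'$, the exponential mechanism solves the task with
$$O\big(\log(2d)\,(\alpha^{-2}+(\alpha\epsilon')^{-1})\big)$$
records. For $d=1$, the Laplace mechanism does the same. Common release uses $\epsilon'=\epsilon_0$ on all records. Split release uses $\epsilon'=\epsilon/\sqrt{8m\ln(1/\delta)}$ on each trust set. All three approaches are $m$-releasable, and we take the best. ∎

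## E Proof of Theorem 5.1

**The family.** Let $P_0$ be uniform on $\mathcal X=[L]\times[2^k]\times[s]$. Independently for each $(\theta,j,y)$, choose a uniform subset $H_\theta(j,y)\subseteq[s]$ of size $\mu s$. Put
$$S_\theta=\{(j,y,b):b\in H_\theta(j,y)\}.$$
Then $P_\theta\le P_0/\mu$. For $\mu=1/2$ and $s=2$, the set $S_\theta$ is the graph of a Boolean function.

For large $k$, some choice of the sets has both of the following properties.

(I) For all $\theta\ne\theta'$, we have $|P_\theta(S_{\theta'})-\mu|\le2^{-k/3}\le\gamma$.

(II) For every set $\Lambda$ of $L$ candidates, fewer than $\gamma L$ buckets contain a point that lies in $S_\theta$ for at least $(\mu+\gamma)L$ of the $\theta\in\Lambda$.

For (I), $P_\theta(S_{\theta'})$ is an average of $L2^k$ independent $[0,1]$-valued variables of mean $\mu$. Hoeffding's inequality bounds the total failure probability by $2\cdot4^k\exp(-2L2^{k/3})=o(1)$.

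For (II), fix $\Lambda$. Each bucket contains such a point with probability at most $s2^ke^{-2\gamma^2L}$, independently of the other buckets. So the total failure probability is at most
$$2^{kL}\,2^L\big(s2^ke^{-2\gamma^2L}\big)^{\gamma L}=\exp\big(O(k^3)-2\gamma^3k^4\big)=o(1).$$

**Few candidates are active.** Call $\theta$ *active* on a dataset if it passes all exact tests for $V=[n]$. The counts $A_{\theta j}(V)$ are monotone in $V$, so only active candidates are ever returned.

Suppose $L$ candidates are active. Consider a bucket that is not exceptional for them in (II), and let it hold $n_j$ records. Averaging their exact tests gives $(\mu+2\gamma)n/L\le(\mu+\gamma)n_j$. There are more than $(1-\gamma)L$ such buckets, so
$$n>(1-\gamma)\frac{\mu+2\gamma}{\mu+\gamma}\,n\ge n,$$
where the last step uses $\mu+2\gamma\le1$. This is a contradiction. Every dataset therefore has fewer than $L$ active candidates.

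**Noise bound.** A Laplace variable $W$ of scale $w$ has $\mathbb Ee^{tW}\le e^{2w^2t^2}$ for $|t|\le1/(2w)$. With $w=4L/\epsilon$, a Chernoff bound gives, for every $V$, $\theta$ and $j$,
$$\Pr\Big[\Big|\sum_{u\in V}W_{u\theta j}\Big|\ge\frac{\gamma n}{2L}\Big]\le\omega:=2\exp\Big(-\frac{\gamma^2\epsilon^2n}{512L^4}\Big).\tag{9}$$

**Privacy in (a).** The result for $V$ is a fixed function of the noise and the records in $V$. So its law does not depend on the other analysts, and a coalition's law does not depend on records outside its trust sets. It remains to show that the whole output is $(\epsilon,\delta)$-DP.

Fix a list and neighboring datasets $x,x'$. Let $\Lambda$ contain the candidates that are active on either dataset, so $|\Lambda|<2L$. Consider an auxiliary mechanism that gives each analyst the first $\theta\in\Lambda$ passing all her noisy tests, or $\perp$ if there is none. It post-processes the values
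$$\mathbf 1[x_u\text{ lies in }S_\theta\text{ and bucket }j]+W_{u\theta j},\qquad u\in[n],\ \theta\in\Lambda,\ j\in[L].$$
These indicators have $\ell_1$-sensitivity at most $2|\Lambda|\le4L$. So the auxiliary mechanism is $(\epsilon,0)$-DP.

Except with probability $2L^2m\omega$, the event in (9) occurs for no listed $V_i$, no $\theta\in\Lambda$ and no $j$. In that case each noisy test implies the corresponding exact test, and the two mechanisms agree on both $x$ and $x'$. Algorithm 2 is therefore $(\epsilon,\,2(1+e^\epsilon)L^2m\omega)$-DP. The second parameter is at most $\delta$ for the stated $n$, with a large enough constant.

**Accuracy in (a).** Under $P_\theta$, the count $A_{\theta j}(V)$ is binomial with mean $qn/L=(\mu+4\gamma)n/L$. By Hoeffding's inequality, it deviates from its mean by $\gamma n/(2L)$ or more with probability at most $\omega$. Together with (9), this shows that $\theta$ passes all its tests except with probability $2L\omega$.

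For $\theta'\ne\theta$, property (I) shows that $\sum_jA_{\theta'j}(V)$ is binomial with mean at most $(\mu+\gamma)n$. Passing all exact tests requires this sum to reach $(\mu+2\gamma)n$, which has probability at most $e^{-2\gamma^2n}$. For the stated $n$, the total error probability is at most
$$2L\omega+2^ke^{-2\gamma^2n}\le0.1.$$

**Part (b).** At rate $q'$, the family is flat with $\eta=1-q'/\mu$. The functions $dP_\theta/dP_0-1$ have Gram matrix entries $P_\theta(S_{\theta'})/\mu-1$ in $L^2(P_0)$. By (I), this matrix has norm at most $(1+2^{2k/3})/\mu$. Hence, for uniform $\theta$ and $|\phi|\le1$,
$$\mathbb E_\theta((P_\theta-P_0)\phi)^2\le2\cdot2^{-k/3}/\mu.$$

Apply Lemma 4.1 to a uniform pair of distinct candidates, with $\lambda=8\cdot2^{-k/3}/\mu$, $\sigma^2=2/\mu$ and $\tau=2$. Success probability $0.6$ already makes the left side of (2) at least $0.2$. This proves (b). The argument also applies when $\delta=0$.

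**Part (c).** Apply Remark 3.2 at rate $q'$ with $\beta=0.05$. A local protocol with $N$ users gives a base mechanism with $n=O(N\log(2N))$ and success probability above $0.6$. It is releasable for all $m$ with $\delta=0$. The proof of (b) then gives $N\log(2N)=\Omega(2^{k/3})$. ∎

## F Proof of Theorem 5.2

We use the fact that $\chi^2(\nu'\|\nu)\le\rho$ if and only if $|\nu'f-\nu f|^2\le\rho\,\nu(f^2)$ for all bounded $f$.

**Lower bound.** Let $\mathcal M$ be admissible for $\mathrm{Err}_C(n,\rho)$. Define an algorithm $\mathcal A$ on $2n$ records as follows. It chooses $n$ of them in uniformly random order, runs $\mathcal M$, and returns the result of a uniformly random analyst. On i.i.d. data, its risk is the average risk of the analysts. It suffices to show that $\mathcal A$ is $2K\rho$-private.

Let inputs $y,y'$ differ in one record, with values $a,b$. Let $x$ be a uniformly ordered sample of $n$ of the other records. Let $Q$ be the law of a random analyst's result on $x$. Let $Q_a$ be the corresponding law on $x^{u\to a}$ for uniform $u\in[n]$, and define $Q_b$ likewise. The differing record is chosen with probability $1/2$, so
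$$\mathcal A(y)=\tfrac12(Q+Q_a),\qquad\mathcal A(y')=\tfrac12(Q+Q_b).$$

Put $\ell_u=d\mathcal M(x^{u\to a})/d\mathcal M(x)-1$. Its second moment under $\mathcal M(x)$ is at most $\rho$. If $u\notin V_i$, then $\mathbb E_{r\sim\mathcal M(x)}[f(r_i)\ell_u(r)]=0$. We may therefore insert the signs $C_{iu}$:
$$Q_af-Qf=\frac1{mn}\,\mathbb E_x\mathbb E_{r\sim\mathcal M(x)}\sum_{i,u}C_{iu}\,f(r_i)\,\ell_u(r).$$
The operator norm bound and Cauchy–Schwarz give
$$|Q_af-Qf|\le\frac{\|C\|_{\mathrm{op}}}{mn}\sqrt{m\,Q(f^2)}\,\sqrt{n\rho}=\sqrt{K\rho\,Q(f^2)}.$$
The same holds for $b$. Since $Q\le2\mathcal A(y)$,
$$|\mathcal A(y')f-\mathcal A(y)f|^2\le K\rho\,Q(f^2)\le2K\rho\,\mathcal A(y)(f^2).$$

**Upper bound.** Run a $\rho/(2m)$-private algorithm independently on each trust set, which has $n/2$ records. The quantity $1+\chi^2$ is multiplicative over independent outputs. So the joint divergence is at most $(1+\rho/(2m))^m-1\le\rho$. ∎

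## G Discussions

**Dependence on the list.** For finite $m$, Section 4 assumes that each result is distributed as a base mechanism. Remark 3.1 removes this assumption for curators who serve all trust sets, and Theorem 5.2 does not use it. We do not know how many analysts force a collapse when the marginals may depend on the whole list.

**Cost of the simulation.** Theorem 4.3 is information-theoretic and gives no efficient way to find $\Pi$. We do not know whether its quadratic number of users is necessary for any task.

**Remaining boundary cases.** The simulation and lower bounds hold for both pure and approximate DP. The matching $\sqrt m$ upper bound and Algorithm 2 use $\delta>0$. Sharpness under pure DP, and the behavior at density exactly $1/q$, remain open.
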